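# How Much Collaboration Is Necessary for Online Model Selection with Decentralized Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online model selection among $K$ hypothesis spaces by $M$ clients, each of which can evaluate $J\ge2$ hypotheses per round and contact a server $R$ times in $T$ rounds. Li, Wu, Xu and King showed that collaboration helps when $J=o(K)$. Their regret bound grows as $MT/\sqrt R$ and involves the complexity of the largest space. We give an algorithm whose regret against every space $\mathcal F_i$ is, with high probability,
$$\tilde O\left(\mathfrak C_i\,M\sqrt{T\Big(1+\frac{K}{J\min\{M,R\}}\Big)}\right),$$
where $\mathfrak C_i$ is the complexity of $\mathcal F_i$ alone. We also prove a lower bound for federated algorithms, and determine the minimax regret up to logarithmic factors for all $M,K,J,R,T$. It follows that (i) about $\min\{M,K/J\}$ rounds of communication give the full benefit of collaboration, however large $T$ is; (ii) for large $T$, that many rounds are necessary. The data may be arbitrary fixed sequences that differ between clients. The main techniques are local duels between two sampled spaces, audits of each space by one random client, and mirror descent with inflated losses.

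## 1 Introduction

Online model selection asks a learner to predict almost as well as the best hypothesis in each of $K$ candidate spaces $\mathcal F_1,\dots,\mathcal F_K$. The regret against $\mathcal F_i$ should scale with its own complexity $\mathfrak C_i$, and not with $\mathfrak C=\max_i\mathfrak C_i$ [2].

Li, Wu, Xu and King [1] introduced online model selection with decentralized data (OMS-DecD). Here $M$ clients observe private streams and exchange models through a server. They found that collaboration is unnecessary if clients can evaluate all $K$ spaces in each round, and necessary if they can evaluate only $J=o(K)$.

Let $C_i$, $G_i$ and $U_i$ bound the losses, gradients and parameters of $\mathcal F_i$. Put $\mathfrak C_i=C_i+U_iG_i$, $C=\max_iC_i$ and $g=\frac{K-J}{J-1}$. With communication in every round, their main theorem [1, Theorem 3] bounds the regret of their algorithm FOMD-OMS, with high probability, by
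$$O\Big(M\big(U_iG_i+C_i\sqrt{\ln KT}\big)\sqrt{(1+\tfrac gM)T}+(MC+U_iG_i)g\ln\tfrac1\delta+\big(U_iG_i+\sqrt{CC_i}\big)\sqrt{gMT\ln\tfrac1\delta}\Big).\tag{1}$$

This bound depends on $C$, so one very complex candidate weakens the guarantee for all the others. Moreover, with $R<T$ rounds of communication its leading terms are multiplied by $\sqrt{T/R}$ [1, Theorem 5]. For fixed $R$ the guarantee is then linear in $T$, which is worse than not collaborating. This raises the following question.

**Question 1.** *What is the best possible regret for OMS-DecD with $R$ rounds of communication, and how large must $R$ be to obtain the full benefit of collaboration?*

### 1.1 Main Results

1. **An upper bound without communication constraints.** We remove the second and third terms of (1), at the cost of replacing $\ln KT$ by $\ln(KT/\delta)$ in the first (Theorem 1). The numbers of evaluations and transmitted models do not increase.
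2. **An upper bound for every $R$.** Limited communication costs only an additive $\tilde O(\mathfrak C_iM\min\{T/R,\sqrt{KT/(JR)}\})$, in place of a factor $\sqrt{T/R}$ (Theorem 2). This is our main theorem.
3. **A matching lower bound.** No federated algorithm improves on Theorem 2 by more than logarithmic factors, even with messages of unlimited size (Theorem 3). This answers Question 1.

**Table 1.** Regret against $\mathcal F_i$ for $J\le K/2$. Logarithmic factors and further additive terms of [1] are omitted.

| Result | Communications | Regret |
|---|---|---|
| Noncooperative [1] | $0$ | $M\sqrt{\mathfrak C\mathfrak C_iKT/J}$ |
| FOMD-OMS [1] | $R\le T$ | $\sqrt{T/R}\,\big(\mathfrak C_iM\sqrt T+\sqrt{\mathfrak C\mathfrak C_iMKT/J}\big)$ |
| Theorem 1 | $T$ | $\mathfrak C_i\big(M\sqrt T+\sqrt{MKT/J}\big)$ |
| Theorem 2 | $R\le T$ | $\mathfrak C_i\big(M\sqrt T+\sqrt{MKT/J}+M\sqrt{KT/(JR)}\big)$ |
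| Theorem 3 (lower bound, $\mathfrak C_i=\Theta(1)$) | $R\le TJ/K$ | $M\sqrt T+\sqrt{MKT/J}+M\sqrt{KT/(JR)}$ |

### 1.2 Technical Challenges

The first challenge is that the server's distribution over spaces becomes stale between communications. Freezing it costs a factor $\sqrt{T/R}$, while updating it from local samples brings back the noncooperative variance. We let each client draw two spaces from the stale distribution and run a full-information *duel* between them. An exact symmetry among three samples shows that the gain of the duel pays for the staleness (Lemma 3).

The second challenge is to train $K$ spaces on heterogeneous data. In each epoch a space is *audited* by only one random client, whose data may be unrepresentative throughout the epoch. We damp the updates of the space's weight and model so that one potential absorbs this noise (Lemma 4).

The third challenge is that occasionally selecting a space with a large loss range creates large deviations. We charge each space for this risk in advance by inflating its losses (Lemma 1).

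## 2 Related Work

The closest work is [1], and we know of no later improvement of its bounds. Its lower bounds cover clients without computational constraints and noncooperative algorithms. They do not involve $R$. Patel et al. [3] showed that collaboration does not help in adversarial online convex optimization with exact gradients. For a single learner observing $J$ of $K$ experts, the rate $\sqrt{KT/J}$ is due to Seldin et al. [4].

For stochastic bandits, communication independent of $T$ is known to suffice [5]. For cooperative adversarial bandits, Cesa-Bianchi et al. [6] obtain per-agent regret $\tilde O(\sqrt{(d+K/M)T})$ when all agents are within delay $d$. Qiu, Zhang and Cesa-Bianchi [7] prove the minimax rate $\tilde\Theta(\sqrt{(\varrho^{-1/2}+K/M)T})$ for gossip networks with spectral gap $\varrho$. In these bounds, as in [1], information that is $d$ rounds old costs $\sqrt{dT}$ per agent. In Theorem 2 it costs $\tilde O(\min\{d,\sqrt{Kd/J}\})$. There is no conflict with [7], where agents are scored on the network's average loss instead of their own. The algorithms of [6, 7] use one observation per round, whereas we require $J\ge2$, as [1] does.

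We borrow several ideas. Bhaskara et al. [8] showed that playing the better of two samples removes the stability term of the regret, given an oracle that names the better sample in advance. Our duel uses this effect, with local learning in place of the oracle. Combining two learners at almost no cost relative to one of them is due to Even-Dar et al. [9] and Sani et al. [10]. Exploring at random times within a block is a classical reduction [11].

## 3 Preliminaries and Problem Setting

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. Fix $\delta\in(0,1)$ and put
$$\Lambda=\ln(8KMT/\delta)\ge \ln K+2.$$
The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. We write $\mathbb E_k$ for expectation given everything before step $k$. We use $e^x\le1+x+x^2$ for $|x|\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$.

We need two standard facts [12, 13]. Projected online gradient descent (OGD) with step $\lambda$, on convex losses $l_k$ with subgradients $\nabla_k$ at the iterates, satisfies for every feasible $u$
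$$\sum_{k=1}^n\big(l_k(w_k)-l_k(u)\big)\le\frac{\|w_1-u\|^2-\|w_{n+1}-u\|^2}{2\lambda}+\frac\lambda2\sum_{k=1}^n\|\nabla_k\|^2.\tag{2}$$
Exponential weights $q_k$ with rate $\gamma$ and uniform prior, on losses $c_k\in[0,1]^m$, satisfy
$$\sum_{k=1}^n\langle q_k,c_k\rangle\le-\frac1\gamma\ln\Big(\frac1m\sum_{a=1}^me^{-\gamma\sum_kc_{k,a}}\Big)+\min\Big\{\frac{\gamma n}8,\ \frac\gamma2\sum_{k=1}^n\langle q_k,c_k\rangle\Big\}.\tag{3}$$

### 3.2 Online Model Selection with Decentralized Data (OMS-DecD)

Let $\mathcal F_i=\{x\mapsto\langle w,\phi_i(x)\rangle:w\in\mathcal W_i\}$, where $\mathcal W_i$ is a nonempty compact convex subset of $\{w\in\mathbb R^{d_i}:\|w\|\le U_i\}$. In round $t$, client $j$ chooses $f_t^{(j)}\in\bigcup_i\mathcal F_i$, predicts $f_t^{(j)}(x_t^{(j)})$ and observes $y_t^{(j)}$. The regret is
$$\mathrm{Reg}_D(\mathcal F_i)=\sum_{t,j}\ell\big(f_t^{(j)}(x_t^{(j)}),y_t^{(j)}\big)-\min_{f\in\mathcal F_i}\sum_{t,j}\ell\big(f(x_t^{(j)}),y_t^{(j)}\big).$$

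**Assumption 1.** The examples are arbitrary but fixed in advance. For each example $(x,y)$, the map $w\mapsto\ell(\langle w,\phi_i(x)\rangle,y)$ is convex on $\mathcal W_i$, takes values in $[0,C_i]$, and has subgradients of norm at most $G_i$. The positive constants $C_i,G_i,U_i$ are known.

An *evaluation* computes $\phi_i(x)$ for the current example, together with the prediction, loss and subgradient of one hypothesis of $\mathcal F_i$. Each client makes at most $J$ evaluations per round, including the one used to predict, where $2\le J\le K$.

As in [1], $T=NR$ and communication is allowed after rounds $N,2N,\dots,RN$. The server may also send an initial message that is independent of the data.

## 4 Online Mirror Descent with Inflated Losses

### 4.1 Algorithmic Framework

Both of our algorithms group rounds into *frames* of length $s$. A client predicts with one hypothesis throughout a frame. This leaves $J-1$ spare evaluations per round, which we call *slots*. Incomplete frames are padded with dummy rounds whose loss functions are zero. Evaluating a hypothesis in a uniformly random slot gives an unbiased estimate of its average loss over the frame.

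This leads to the following game. There are $m\le K$ experts with ranges $0<B_1\le\dots\le B_m$, and $F\le T$ steps. At step $k$ the learner selects an expert from a distribution $\pi_k$, suffers $h_k$, and observes a vector $c_k$. Conditionally on the past, we require that:

- $h_k$ and $c_k$ are independent;
- $c_{k,a}\in[0,B_a]$ for every $a$;
- given that expert $a$ is selected, $h_k$ lies in $[0,B_a]$ and has mean $\mathbb E_kc_{k,a}$.

Inflated online mirror descent (IOMD) sets $\eta=\sqrt{\Lambda/F}$ and $\theta=\eta/B_1$. If $\eta>\frac14$, it always selects expert 1. Otherwise it uses only the experts in $\mathcal A=\{a:\theta B_a\le\frac14\}$. It starts from $\pi_{1,a}=B_1/(mB_a)$ for $a\in\mathcal A\setminus\{1\}$, with the remaining mass on expert 1. It updates
$$\tilde c_{k,a}=(1+3\theta B_a)c_{k,a},\qquad \pi_{k+1,a}=\pi_{k,a}\exp\big(-\eta(\tilde c_{k,a}+\mu_k)/B_a\big),\tag{4}$$
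where $\mu_k\in\mathbb R$ makes $\pi_{k+1}$ sum to one.

### 4.2 Regret Bound

**Lemma 1.** *With probability at least $1-e^{-\Lambda}$, IOMD satisfies*
$$\forall a\in[m],\qquad\sum_{k=1}^Fh_k\le\sum_{k=1}^Fc_{k,a}+12B_a\sqrt{F\Lambda}.$$

### 4.3 Comparison with Previous Work

Without the inflation, (4) is the weighted-entropy update of Bubeck et al. [14], also used in [1]. Adding a correction to the losses is a familiar device; see Chen, Luo and Wei [15]. Our correction is tuned to the *smallest* range, so that it pays for the learner's own sampling noise. It is affordable because an expert matters only if its total loss is at most $B_1F$.

## 5 OMS-DecD without Communication Constraints

Let $R=T$, $s=\lceil K/((J-1)M)\rceil$ and $F=\lceil T/s\rceil$. Together the clients have $(J-1)Ms\ge K$ slots per frame.

**Algorithm 1 (IOMD-OMS).** The server keeps a model $w_{k,i}\in\mathcal W_i$ for each space. It runs IOMD on the $K$ spaces, ordered by their ranges $C_i$. In frame $k$:

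1. The server draws $I_k\sim\pi_k$, and all clients predict with $w_{k,I_k}$.
2. Independently, it places the $K$ models in the $(J-1)Ms$ slots by a uniformly random injection.
3. The client owning the slot of $w_{k,i}$ returns its loss $c_{k,i}$ and subgradient.
4. The server applies (4), and updates each $w_{k,i}$ by OGD with step $2U_i/(G_i\sqrt F)$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, IOMD-OMS satisfies*
$$\forall i\in[K],\qquad\mathrm{Reg}_D(\mathcal F_i)\le M\big(3U_iG_i+19C_i\sqrt\Lambda\big)\sqrt{\Big(3+\frac{K-J}{(J-1)M}\Big)T}.$$
*The same holds if $\Lambda$ is replaced by $\ln(8KT/\delta)$ in the algorithm and the bound.*

Each client receives at most $J$ models per round, as in FOMD-OMS.

## 6 OMS-DecD with Communication Constraint

We now describe Duel-OMS, which works for every $R$.

### 6.1 Classes, Epochs and Tasks

**Classes.** Let $\mathfrak C_{\min}=\min_i\mathfrak C_i$, and discard the spaces with $\mathfrak C_i>\sqrt T\,\mathfrak C_{\min}$. For each remaining $i$, let $B(i)$ be the smallest number in $\{2\mathfrak C_{\min},4\mathfrak C_{\min},8\mathfrak C_{\min},\dots\}$ that exceeds $\mathfrak C_i$. Then $B(i)\le2\mathfrak C_i$. Spaces with the same $B(i)$ form a *class*. The number of classes is
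$$S\le\min\{K,\ 1+\tfrac12\log_2T\}.$$
Set
$$Q=\min\Big\{M,\Big\lceil\frac K{J+S}\Big\rceil\Big\},\qquad s=\Big\lceil\frac{5S+2K/Q}{J-1}\Big\rceil.\tag{5}$$

**Epochs.** If $N\ge s$, an *epoch* is one interval between communications, and it has $n=\lceil N/s\rceil$ frames. If $N<s$, an epoch consists of $\lfloor s/N\rfloor$ consecutive intervals (possibly fewer at the end), and it has $n=1$ frame. With $P$ epochs, the total number of frames satisfies $F=Pn\le\min\{T,2T/s+1\}$.

**Tasks.** Split each class $\mathcal K$ into $Q$ *bundles*, possibly empty, of size at most $\lceil|\mathcal K|/Q\rceil$. Let $\nu(i)$ be the position of $i$ in its bundle. On each client, the class owns the tasks $\mathsf A,\mathsf B,\mathsf Z$, and the tasks $\mathsf T_\nu,\mathsf X_\nu$ for $1\le\nu\le\lceil|\mathcal K|/Q\rceil$.

A client has at most $5S+2K/Q\le(J-1)s$ tasks in total. In every frame it places them in its slots by a fresh uniformly random injection. A task receives a slot even if it is unused.

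From now on we describe one class. Divide its losses by $B(i)$ and its parameters by $U_i$. Then losses lie in $[0,1]$, and parameters and subgradients have norm at most 1.

Fix a client and an epoch, and number the frames of the epoch by $k\in[n]$. Let $l^{\mathsf Y}_{k,i}(\cdot)$ be the loss function of space $i$ on the example in the slot of task $\mathsf Y$. Its mean is the frame average $\bar l_{k,i}(\cdot)$. The parameters are
$$\tau=\min\{n,11\sqrt{Qn\Lambda}\},\qquad\gamma=\min\Big\{\sqrt{\frac\Lambda F},\frac2{5\tau}\Big\},\qquad\lambda=\frac{16\gamma}{15},$$
$$\zeta=\sqrt{\frac{Q\Lambda}n},\qquad\kappa=\frac12\min\Big\{1,\sqrt{\frac\Lambda n}\Big\}.$$

### 6.2 Prediction on Clients

At the start of epoch $r$, the server holds a model $w_{r,i}$ and a weight $W_{r,i}$ for each $i\in\mathcal K$. Initially $w_{1,i}$ is any feasible point and $W_{1,i}=1$. Let $p_{r,i}=W_{r,i}/\sum_{i'\in\mathcal K}W_{r,i'}$.

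To *run $i$ on task $\mathsf Y$* means to run OGD with step $\lambda$ from $w_{r,i}$ on $l^{\mathsf Y}_{1,i},\dots,l^{\mathsf Y}_{n,i}$. Let $E(i,\mathsf Y)$ be the total loss of this run. All draws below use fresh randomness.

**Duel.** For each client, the server draws $i_{\mathsf A},i_{\mathsf B}\sim p_r$ independently and sends the two models. The client runs $i_{\mathsf A}$ on $\mathsf A$ and $i_{\mathsf B}$ on $\mathsf B$. It weighs the two runs by exponential weights with rate $\gamma$ and uniform prior. Let $c_k^{\rm duel}$ be the weighted average of their two observed losses in frame $k$.

**Safeguard.** This is a local learner, restarted in every epoch. It keeps models $v_{k,i}$, started at fixed feasible points, and a distribution $q_k$ on $\mathcal K$, started uniform. In frame $k$ it draws $I_k\sim q_k$, proposes $v_{k,I_k}$, and observes $c_k^{\rm safe}=l^{\mathsf Z}_{k,I_k}(v_{k,I_k})$.

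It also picks a uniformly random bundle. Let $\chi_{k,i}$ indicate that $i$ lies in this bundle, and put
$$\hat l_{k,i}=\chi_{k,i}\,l_{k,i}^{\mathsf X_{\nu(i)}}.$$
It updates $v_{k,i}$ by OGD on $\hat l_{k,i}$, and $q_k$ by exponential weights on the losses $\hat l_{k,i}(v_{k,i})$. Both use rate $\zeta$.

**Mixture.** In frame $k$, the class proposes the safeguard's hypothesis with probability $o_k/(1+o_k)$. Otherwise it proposes one of the two duel iterates, according to their weights. Following [9, 10], we set $o_1=e^{-\Lambda}$ and
$$o_{k+1}=o_k\big(1+\kappa(c_k^{\rm duel}-c_k^{\rm safe})\big),\qquad c_k^{\rm mix}=\frac{c_k^{\rm duel}+o_kc_k^{\rm safe}}{1+o_k},\qquad H=\sum_{k=1}^nc_k^{\rm mix}.$$

**Choice of class.** Each client runs its own copy of IOMD over the $S$ classes for all $F$ frames. The class of $i$ has range $B(i)$ and reports $B(i)c_k^{\rm mix}$. The client selects a class, draws a hypothesis from that class's proposal, and predicts with it throughout the frame.

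### 6.3 Online Collaboration Updating

At the start of each epoch, the server assigns the $Q$ bundles to clients by a uniformly random injection $[Q]\to[M]$, and sends their models. The client that receives $i$ *audits* it by running $i$ on $\mathsf T_{\nu(i)}$. Audits do not affect predictions within the epoch.

At the end of the epoch, this client uploads the final iterate $w_i'$ and the score
$$\xi_i=\gamma\big(H-E(i,\mathsf T_{\nu(i)})-\gamma n\big).$$
With $\Gamma(\xi)=\frac9{10}+\frac3{10}\cdot\frac{e^\xi}{2+e^\xi}$, the server sets
$$W_{r+1,i}=W_{r,i}\,\Gamma(\xi_i),\qquad w_{r+1,i}=\begin{cases}\frac12(w_{r,i}+w_i')&\text{if }\xi_i\le\frac25,\\ w_{r,i}&\text{otherwise.}\end{cases}\tag{6}$$

**Algorithm 2 (Duel-OMS).** In each epoch:

1. For every class, the server sends the duelists and assigns the bundles.
2. In every frame, each client predicts as in Section 6.2, executes its tasks, and updates its local states.
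3. The clients upload their audits, and the server applies (6).

### 6.4 Regret Bounds

Fix a class, a space $i$ in it, and a deterministic feasible parameter $u$. Let $H_r^{(j)}$ and $L_r^{(j)}$ be the values of $H$ and $\sum_kl_{k,i}^{\mathsf T_{\nu(i)}}(u)$ for client $j$ in epoch $r$. Both are defined whether or not client $j$ audits $i$.

**Lemma 2.** *For every client and epoch,*
$$H\le-\frac1\gamma\ln\frac{e^{-\gamma E(i_{\mathsf A},\mathsf A)}+e^{-\gamma E(i_{\mathsf B},\mathsf B)}}2+\gamma n.\tag{7}$$
*Moreover, for each $j$ and $r$, we have $H_r^{(j)}-L_r^{(j)}\le\tau$ with probability at least $1-2e^{-\Lambda}$.*

**Lemma 3.** *The total weight $\sum_{i\in\mathcal K}W_{r,i}$ is a supermartingale in $r$.*

**Lemma 4.** *Let*
$$\Psi_r=\frac{\exp(\|w_{r,i}-u\|^2/32)}{\sqrt{W_{r,i}}},\qquad\rho_r=\frac1M\sum_{j=1}^M\min\{H_r^{(j)}-L_r^{(j)},\tau\}.$$
*Then $\Psi_r\exp\big(\frac\gamma{30}\sum_{r'<r}(\rho_{r'}-2\gamma n)\big)$ is a supermartingale in $r$.*

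By Lemma 4, large regret against $u$ forces the weight of $i$ to grow exponentially. Lemma 3 makes such growth unlikely. This gives the main theorem.

**Theorem 2.** *Under Assumption 1, for all $M\ge1$, $2\le J\le K$ and $T=NR$, with probability at least $1-\delta$, Duel-OMS satisfies, for every $i\in[K]$,*
$$\mathrm{Reg}_D(\mathcal F_i)=O\left(\mathfrak C_iM\sqrt{\Big(1+\frac SJ+\frac K{JM}\Big)T\Lambda}+\mathfrak C_iM\Lambda\min\Big\{\frac TR,\sqrt{\frac{KT\Lambda}{JR}}\Big\}\right).$$
*The hidden constant is absolute, and $S\le1+\frac12\log_2T$.*

For example, take $J=2$, $M=R=K$ and $\mathfrak C_i=O(1)$. Theorem 2 gives regret $\tilde O(\sqrt T)$ per client. The noncooperative rate is $\sqrt{KT}$, and the bound in [1, Theorem 5] is of order at least $T/\sqrt K$.

### 6.5 Complexity Analysis

**Computation.** A client makes at most $J$ evaluations per round, each followed by at most one OGD step. Per frame, it also performs $O(Js)$ weight updates and draws, each costing $O(\log K)$ with a binary tree. It solves one monotone scalar equation with $S$ terms for (4). The safeguard stores up to $K$ models, as the noncooperative algorithm of [1] does. This is more client memory than FOMD-OMS needs.

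**Upload and download.** Per epoch, a client exchanges $O(S+K/Q)=O(J+S+K/M)$ models, indices and scalars. No example is transmitted.

### 6.6 Answers to Question 1

In the lower bound, clients access instances only through evaluations. Labels are free, messages have unlimited size, and a prediction may be any number in $[-1,1]$.

**Theorem 3 (Lower Bound).** *Let $\mathcal F_i=\{x\mapsto wx_i:|w|\le1\}$ on $\{\pm1\}^K$, and let $\ell(v,y)=(1-vy)/2$ with $|y|\le1$. For every possibly randomized federated algorithm with $J$ evaluations per round and $R$ communications, there are fixed examples and an index $i$ such that*
$$\mathbb E\,\mathrm{Reg}_D(\mathcal F_i)\ge\frac M{400}\left(\min\Big\{T,\sqrt{\Big(1+\frac K{JM}\Big)T}\Big\}+\min\Big\{\frac TR,\sqrt{\frac{KT}{JR}}\Big\}\right).$$

Here $\mathfrak C_i=\frac32$ for all $i$, and scaling the loss gives any other common value. Theorem 2 with $\delta=1/(2T)$, together with the trivial bound $MT$, matches Theorem 3 up to logarithmic factors for all parameters. In particular, for $T\ge RK/J$ and $\mathfrak C_i=\Theta(1)$, the minimax regret is
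$$\tilde\Theta\left(M\sqrt{\frac{KT}{J\min\{R,R^*\}}}\right),\qquad R^*=\min\Big\{M,\frac KJ\Big\}.$$

**Case 1: $R\le R^*$.** Communication is the bottleneck. Up to logarithmic factors, collaboration reduces the noncooperative regret by a factor $\sqrt R$, and no more.

**Case 2: $R\ge R^*$.** Up to logarithmic factors, the regret is already the best achievable with communication in every round.

## 7 Application to Distributed OMKL

In distributed online multi-kernel learning (OMKL), kernel $i$ has the form $\mathbb E_{\omega\sim\mathcal P_i}[\varphi_i(x,\omega)\varphi_i(x',\omega)]$ with $|\varphi_i|\le b_i$. As in [1], the comparators are
$$\mathcal H_i=\big\{x\mapsto\mathbb E_{\omega\sim\mathcal P_i}[\alpha(\omega)\varphi_i(x,\omega)]:|\alpha|\le U_i\big\}.$$
Suppose that on $[-U_ib_i,U_ib_i]$ the loss is convex, takes values in $[0,C_i]$, and is $(G_i/b_i)$-Lipschitz.

For each kernel, draw $D$ random features [16], shared by all clients. Run Duel-OMS with $\phi_i(x)=D^{-1/2}(\varphi_i(x,\omega_d))_{d\le D}$ and $\mathcal W_i=\{w:\|w\|_\infty\le U_i/\sqrt D\}$.

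**Theorem 4.** *Fix $f_i\in\mathcal H_i$ for each $i$. With probability at least $1-2\delta$, the regret against every $f_i$ is*
$$\tilde O\left(\mathfrak C_iM\sqrt{T\Big(1+\frac K{J\min\{M,R\}}\Big)}+\frac{U_iG_iMT}{\sqrt D}\right).$$

Compared with [1, Theorem 6], the approximation term is unchanged. The factor $\sqrt{T/R}$ and the dependence on $\mathfrak C$ are removed.

## 8 Conclusion

We have determined, up to logarithmic factors, how the regret of OMS-DecD depends jointly on computation and communication. The full benefit of collaboration requires about $\min\{M,K/J\}$ rounds of communication, and the regret against a space need depend only on that space's complexity. Our results assume examples fixed in advance, a fixed communication schedule, and $J\ge2$. Adaptive adversaries, data-dependent schedules and the exact logarithmic factors remain open.

## A Proof of Lemma 1

If $\eta>\frac14$, then $\sum_kh_k\le B_1F\le4B_1\sqrt{F\Lambda}$. So assume $\eta\le\frac14$. Sums over experts range over $\mathcal A$.

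### A.1 Bounding the sampling noise

Put $Z=\theta\sum_a\pi_{k,a}(1+\theta B_a)c_{k,a}\in[0,\frac5{16}]$. When $a$ is selected, $h_k^2\le B_ah_k$. Hence
$$\mathbb E_ke^{\theta h_k}\le1+\theta\,\mathbb E_kh_k+\theta^2\,\mathbb E_kh_k^2\le1+\mathbb E_kZ.$$
Jensen's inequality gives $Z^2\le\frac{25}{16}\theta^2\sum_a\pi_{k,a}B_ac_{k,a}$. Thus $Z+Z^2\le\theta\langle\pi_k,\tilde c_k\rangle$, and
$$e^{-\theta\langle\pi_k,\tilde c_k\rangle}\le e^{-Z-Z^2}\le1-Z.$$
By conditional independence, $\mathbb E_ke^{\theta(h_k-\langle\pi_k,\tilde c_k\rangle)}\le1-(\mathbb E_kZ)^2\le1$. Markov's inequality now gives, with probability at least $1-e^{-\Lambda}$,
$$\sum_kh_k\le\sum_k\langle\pi_k,\tilde c_k\rangle+\frac\Lambda\theta=\sum_k\langle\pi_k,\tilde c_k\rangle+B_1\sqrt{F\Lambda}.\tag{8}$$

### A.2 Bounding the inflated loss

Let $\mathcal D(u,\pi)=\sum_a\frac{B_a}\eta\big(u_a\ln\frac{u_a}{\pi_a}-u_a+\pi_a\big)$ and $\pi_a'=\pi_{k,a}e^{-\eta\tilde c_{k,a}/B_a}$. For every distribution $u$, substituting (4) gives
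$$\mathcal D(u,\pi')-\mathcal D(u,\pi_{k+1})=\mathcal D(\pi_{k+1},\pi')\ge0.$$
Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\tilde c_{k,a}\le2B_a$, we obtain
$$\mathcal D(u,\pi_{k+1})-\mathcal D(u,\pi_k)\le\mathcal D(u,\pi')-\mathcal D(u,\pi_k)\le\langle u,\tilde c_k\rangle-(1-\eta)\langle\pi_k,\tilde c_k\rangle.$$

Let $u$ be the point mass at $a\in\mathcal A$. We have $\pi_{1,a}\ge B_1/(mB_a)$, $\sum_{a'}B_{a'}\pi_{1,a'}\le2B_1$ and $B_a/B_1\le1/(4\eta)$. Therefore
$$\mathcal D(u,\pi_1)\le\frac{B_a}\eta\ln\frac{emB_a}{B_1}\le\frac{B_a}\eta\ln\frac m\eta\le B_a\sqrt{F\Lambda}.$$

Write $L_a=\sum_kc_{k,a}$, and suppose first that $L_a\le L_1$. Then $L_a\le B_1F$, so $\sum_k\tilde c_{k,a}\le L_a+3B_a\sqrt{F\Lambda}$ and $\eta L_a\le B_a\sqrt{F\Lambda}$. Summing over $k$,
$$\sum_k\langle\pi_k,\tilde c_k\rangle\le\frac{L_a+4B_a\sqrt{F\Lambda}}{1-\eta}\le L_a+\frac{20}3B_a\sqrt{F\Lambda}.$$

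### A.3 Combining all

On the event (8), we get $\sum_kh_k\le L_a+8B_a\sqrt{F\Lambda}$ for every $a\in\mathcal A$ with $L_a\le L_1$. This includes $a=1$, whose bound implies the claim for every $a$ with $L_a>L_1$. It also implies the claim for $a\notin\mathcal A$, because then $L_1\le B_1F\le4B_a\sqrt{F\Lambda}$. ∎

## B Proof of Theorem 1

Note that $s\le1+\frac K{(J-1)M}\le3+\frac{K-J}{(J-1)M}$. If $s>T$, then $F=1$ and IOMD selects the space with the smallest range. The regret is then at most $MTC_i\le MC_i\sqrt{sT}$. So assume $s\le T$, which gives $F\le2T/s$.

Let $h_k$ be the average loss of the selected hypothesis on the $Ms$ examples of frame $k$. The conditions of Section 4.1 hold, so Lemma 1 gives, for all $i$,
$$\sum_kh_k\le\sum_kc_{k,i}+12C_i\sqrt{F\Lambda}.$$

Let $l_{k,i}$ be the loss function in the slot of space $i$. Let $u_i$ be an optimal parameter in $\mathcal W_i$, with total loss $L_i^*$. By (2),
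$$\sum_kc_{k,i}\le\sum_kl_{k,i}(u_i)+2U_iG_i\sqrt F.$$
The variables $l_{k,i}(u_i)\in[0,C_i]$ are independent over $k$, and their means sum to $L_i^*/(Ms)$. By Hoeffding's inequality, their sum is at most $L_i^*/(Ms)+C_i\sqrt{F\Lambda}$ with probability at least $1-e^{-\Lambda}$.

Multiply by $Ms$ and use $s\sqrt F\le\sqrt{2sT}$. This gives
$$\mathrm{Reg}_D(\mathcal F_i)\le M(2U_iG_i+13C_i\sqrt\Lambda)\sqrt{2sT}$$
for all $i$, with failure probability at most $(K+1)e^{-\Lambda}\le\delta$. Neither this proof nor Appendix A uses the factor $M$ in $\Lambda$. ∎

## C Proof of Lemma 2

Put $H^{\rm duel}=\sum_kc_k^{\rm duel}$ and $H^{\rm safe}=\sum_kc_k^{\rm safe}$. We have
$$\frac{1+o_{k+1}}{1+o_k}=1+\kappa(c_k^{\rm duel}-c_k^{\rm mix}).$$
Taking logarithms and summing,
$$\kappa(H^{\rm duel}-H)\ge\ln(1+o_{n+1})-o_1.\tag{9}$$

### C.1 Comparing with the duel

By (9), $H\le H^{\rm duel}+o_1/\kappa$. Since $o_1\le1/(16T)$, $1/\kappa\le2n$ and $\gamma\ge2/(5T)$, we have $o_1/\kappa\le\frac5{16}\gamma n$. Applying (3) with the term $\gamma n/8$ to $H^{\rm duel}$ proves (7).

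### C.2 Comparing with the safeguard

If $\tau=n$, the second claim is trivial. Otherwise $n>121Q\Lambda$, so $\zeta<\frac12$ and $\kappa=\frac12\sqrt{\Lambda/n}$. We have
$$\ln o_{n+1}\ge-\Lambda+\kappa(H^{\rm duel}-H^{\rm safe})-\kappa^2n.$$
Substituting into (9) and using $\Lambda\ge2$,
$$H\le H^{\rm safe}+\kappa n+\frac{\Lambda+1}\kappa\le H^{\rm safe}+\frac72\sqrt{n\Lambda}.\tag{10}$$

Define
$$X_k=\sum_{i'}q_{k,i'}\hat l_{k,i'}(v_{k,i'}),\qquad\bar c_k=\sum_{i'}q_{k,i'}\bar l_{k,i'}(v_{k,i'}),$$
$$Y_k=\Big(1-\frac\zeta2\Big)X_k-\Big(\hat l_{k,i}(u)+\frac\zeta2\chi_{k,i}\Big).$$
Adding (3) for $q_k$ and (2) for $v_{k,i}$ gives
$$\sum_kY_k\le\frac{\ln K+2}\zeta\le\frac\Lambda\zeta.$$

The bundle is uniform and independent of the slots. So $\mathbb E_kX_k=\bar c_k/Q$, and
$$\mathbb E_kY_k\ge\frac{\bar c_k-\bar l_{k,i}(u)-\zeta}Q.$$
Since $Y_k$ is a difference of two nonnegative terms, $Y_k^2\le X_k+2\chi_{k,i}$. Hence $\mathbb E_kY_k^2\le3/Q$. As $|\zeta Y_k|\le1$,
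$$\mathbb E_ke^{-\zeta Y_k}\le\exp(-\zeta\,\mathbb E_kY_k+3\zeta^2/Q).$$
By Markov's inequality, $\sum_k\mathbb E_kY_k\le\sum_kY_k+3\zeta n/Q+\Lambda/\zeta$ with probability at least $1-e^{-\Lambda}$. On this event,
$$\sum_k\big(\bar c_k-\bar l_{k,i}(u)\big)\le4\zeta n+\frac{2Q\Lambda}\zeta=6\sqrt{Qn\Lambda}.\tag{11}$$

Finally, $c_k^{\rm safe}-l_{k,i}^{\mathsf T_{\nu(i)}}(u)$ lies in $[-1,1]$ and has conditional mean $\bar c_k-\bar l_{k,i}(u)$. By the Azuma–Hoeffding inequality, its sum exceeds the left side of (11) by at most $\sqrt{2n\Lambda}$, with probability at least $1-e^{-\Lambda}$. Together with (10) and $\frac72+6+\sqrt2<11$, this proves the claim. ∎

## D Proof of Lemma 3

Condition on everything before epoch $r$, and fix a client $j$. Let $\xi_i^{(j)}$ be the score that $j$ would report if it audited $i$. By (7),
$$\frac{e^{\xi_i^{(j)}}}{2+e^{\xi_i^{(j)}}}\le\frac{e^{-\gamma E(i,\mathsf T_{\nu(i)})}}{e^{-\gamma E(i_{\mathsf A},\mathsf A)}+e^{-\gamma E(i_{\mathsf B},\mathsf B)}+e^{-\gamma E(i,\mathsf T_{\nu(i)})}}.\tag{12}$$

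For the analysis, draw $I\sim p_r$ independently. Then $i_{\mathsf A},i_{\mathsf B},I$ are i.i.d. Given these indices, the slots of $\mathsf A,\mathsf B,\mathsf T_{\nu(I)}$ form a uniformly random ordered triple of distinct slots, independently in each frame. The three pairs (index, sequence of slots) are therefore exchangeable.

The total loss of a run is the same deterministic function of such a pair, whichever task is used. Hence
$$E(i_{\mathsf A},\mathsf A),\qquad E(i_{\mathsf B},\mathsf B),\qquad E(I,\mathsf T_{\nu(I)})$$
are exchangeable. At $i=I$, the right side of (12) thus has expectation exactly $\frac13$. It follows that
$$\sum_ip_{r,i}\,\mathbb E\,\Gamma(\xi_i^{(j)})\le\frac9{10}+\frac3{10}\cdot\frac13=1.$$

The auditor of $i$ is uniform on $[M]$ and independent of all the scores $\xi_i^{(j)}$. Therefore
$$\mathbb E\sum_iW_{r+1,i}=\frac1M\sum_j\sum_iW_{r,i}\,\mathbb E\,\Gamma(\xi_i^{(j)})\le\sum_iW_{r,i}.\qquad∎$$

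## E Proof of Lemma 4

Suppose that client $j$ audits $i$ in epoch $r$. Write $H=H_r^{(j)}$, $L=L_r^{(j)}$, $E=E(i,\mathsf T_{\nu(i)})$ and $\xi=\xi_i$. We first prove the deterministic inequality
$$\frac{\Psi_{r+1}}{\Psi_r}\le1-\frac\gamma{30}\big(\min\{H-L,\tau\}-2\gamma n\big).\tag{13}$$

The function
$$\frac1{\Gamma(\xi)}=\frac56\Big(1+\frac1{3+2e^\xi}\Big)$$
is decreasing, with value 1 and slope $-\frac1{15}$ at zero. Its second derivative has the sign of $2e^\xi-3$, so it is concave for $\xi\le\ln\frac32$. Since $\frac25<\ln\frac32$,
$$\frac1{\Gamma(\xi)}\le1-\frac\xi{15}\qquad\text{for all }\xi\le\frac25.\tag{14}$$

**Case 1: $\xi>\frac25$.** The model is unchanged. By (14) and $\gamma\tau\le\frac25$,
$$\frac{\Psi_{r+1}}{\Psi_r}=\frac1{\sqrt{\Gamma(\xi)}}\le\frac12\Big(1+\frac1{\Gamma(2/5)}\Big)\le1-\frac1{75}\le1-\frac{\gamma\tau}{30}.$$

**Case 2: $\xi\le\frac25$.** Write $w=w_{r,i}$, $w'=w_i'$ and $w^+=(w+w')/2$. Put
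$$\Delta=\|w'-u\|^2-\|w-u\|^2,\qquad\Delta^+=\|w^+-u\|^2-\|w-u\|^2.$$
Then $\Delta^+=\frac12\Delta-\frac14\|w'-w\|^2$. All points lie in the unit ball, so
$$|\Delta^+|=|\langle w^+-w,\ w^++w-2u\rangle|\le2\|w'-w\|\le4.$$
Consequently,
$$e^{\Delta^+/16}\le1+\frac{\Delta^+}{16}+\frac{(\Delta^+)^2}{256}\le1+\frac\Delta{32}.$$
By (2), $\Delta\le-2\lambda(E-L)+\lambda^2n$. With $\lambda=16\gamma/15$, this gives
$$e^{\Delta^+/16}\le1-\frac\gamma{15}(E-L-\gamma n).$$
By (14), $1/\Gamma(\xi)\le1-\frac\gamma{15}(H-E-\gamma n)$. The AM–GM inequality now yields
$$\frac{\Psi_{r+1}}{\Psi_r}=\sqrt{\frac{e^{\Delta^+/16}}{\Gamma(\xi)}}\le1-\frac\gamma{30}(H-L-2\gamma n).$$

This proves (13) in both cases. Now condition on the past and on all randomness of epoch $r$ except the assignment of bundles. This fixes every $H_r^{(j)}$ and $L_r^{(j)}$, while the auditor of $i$ remains uniform. Averaging (13) over the auditor bounds the conditional mean of $\Psi_{r+1}$ by
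$$\Psi_r\Big(1-\frac\gamma{30}(\rho_r-2\gamma n)\Big)\le\Psi_r\exp\Big(-\frac\gamma{30}(\rho_r-2\gamma n)\Big).$$
Multiply by $\exp\big(\frac\gamma{30}\sum_{r'\le r}(\rho_{r'}-2\gamma n)\big)$ and average over the remaining randomness of the epoch. ∎

## F Proof of Theorem 2

By (5), $K/Q\le K/M+J+S$ and $(J+S)Q\le K+J+S\le3K$. Using $J-1\ge J/2$,
$$s\le5+\frac{14S}J+\frac{4K}{JM},\qquad sQ\le\frac{10(J+S)Q+4K}J\le\frac{34K}J.\tag{15}$$

If $s\Lambda>T$, then $F<2\Lambda+1<16\Lambda$, so IOMD always selects the lowest class. The total loss is at most $2\mathfrak C_{\min}MT\le2\mathfrak C_iM\sqrt{sT\Lambda}$, and (15) proves the theorem. So assume $s\Lambda\le T$, which gives $F\le3T/s$.

Fix a space $i$ that was not discarded. Let $u$ be its optimal parameter, rescaled as in Section 6.1, and let $L_i^*$ be the optimal total loss in the original units.

### F.1 Regret within a class

We have $\Psi_1\le e^{1/8}$ and $\Psi_{P+1}\ge W_{P+1,i}^{-1/2}$. Apply Markov's inequality to Lemmas 3 and 4. With probability at least $1-2e^{-\Lambda}$, we get $W_{P+1,i}\le Ke^\Lambda$ and
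$$\frac\gamma{30}\Big(\sum_r\rho_r-2\gamma F\Big)\le\Lambda+\frac18+\frac12\ln W_{P+1,i}\le2\Lambda.$$
By Lemma 2, with probability at least $1-2MPe^{-\Lambda}$, no term in any $\rho_r$ is truncated. On these events,
$$\frac1M\sum_{r,j}\big(H_r^{(j)}-L_r^{(j)}\big)\le2\gamma F+\frac{60\Lambda}\gamma\le62\sqrt{F\Lambda}+150\Lambda\tau.\tag{16}$$

### F.2 From observed losses to true losses

The sum $\sum_{r,j}L_r^{(j)}$ has $MF$ independent terms in $[0,1]$, and its mean is $L_i^*/(sB(i))$. By Hoeffding's inequality, with probability at least $1-e^{-\Lambda}$,
$$\sum_{r,j}L_r^{(j)}\le\frac{L_i^*}{sB(i)}+M\sqrt{F\Lambda}.\tag{17}$$

Next fix a client, and let $h_k$ be its true average loss in frame $k\in[F]$. Include the safeguards' current proposals in the past. Then each class's proposal distribution is determined, and its report is an unbiased estimate of that proposal's expected average loss. The reports depend only on the slots, while $h_k$ depends only on the independent draws of the class and the hypothesis.

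Thus Lemma 1 applies. With probability at least $1-e^{-\Lambda}$,
$$\sum_kh_k\le B(i)\sum_rH_r^{(j)}+12B(i)\sqrt{F\Lambda},\tag{18}$$
simultaneously for all classes.

### F.3 Combining all

Over all spaces and clients, the total failure probability is at most $(3K+2KMP+M)e^{-\Lambda}\le\delta$. Sum (18) over clients, multiply by $s$, and apply (16) and (17):
$$\mathrm{Reg}_D(\mathcal F_i)\le2\mathfrak C_iM\big(75s\sqrt{F\Lambda}+150\Lambda s\tau\big).$$

Here $s\sqrt{F\Lambda}\le\sqrt{3sT\Lambda}$. If $N<s$, then $\tau=1$ and $\Lambda s\tau\le\sqrt{sT\Lambda}$. If $N\ge s$, then $sn\le2N$, so
$$s\tau\le\min\{2N,\ 11\sqrt{2sQN\Lambda}\}.$$
Substituting (15) and $N=T/R$ proves the bound for every space that was not discarded.

Finally, let $i$ be discarded, and let $i_0$ attain $\mathfrak C_{\min}$. Losses are nonnegative, so
$$\mathrm{Reg}_D(\mathcal F_i)\le\mathrm{Reg}_D(\mathcal F_{i_0})+\mathfrak C_{\min}MT\le\mathrm{Reg}_D(\mathcal F_{i_0})+\mathfrak C_iM\sqrt T.$$
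The bound for $i_0$ therefore implies the bound for $i$. ∎

## G Proof of Theorem 3

We use the change-of-measure method of [17, 4]. As in [3, 1], all clients receive the same examples. Random labels let us handle predictions that combine several coordinates.

### G.1 A lower bound on a window

Fix $T_0\le T$. For $t\le T_0$, let $y_t$ be a uniform sign and put $x_{t,i}=y_t\sigma_{t,i}$, where all labels and signs $\sigma_{t,i}$ are independent. Under $\mathbb P_0$ every $\sigma_{t,i}$ is uniform. Under $\mathbb P_h$, for $h\in[K]$, the signs $\sigma_{t,h}$ have mean $\epsilon$ and the others are uniform. For $t>T_0$ set $y_t=0$, so these rounds contribute no regret. In this appendix, $\mathbb E_h$ denotes expectation under $\mathbb P_h$.

For $t\le T_0$, the instance $x_t$ is uniform on $\{\pm1\}^K$ under $\mathbb P_h$, and $\mathbb E_h[y_t\mid x_t]=\epsilon x_{t,h}$.

Fix a client and a round $t\le T_0$. Let the *view* $V$ consist of all internal randomness, the earlier labels, and the entries $\sigma_{t',i}$ with $t'<t$ evaluated by any client. If $T_0\le N$, include only this client's entries, since no communication has yet occurred. The prediction is a function $\hat y(V,x_t)$, and $V$ is independent of $(x_t,y_t)$.

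Suppose that $V$ always contains at most $n_0$ distinct entries, and set
$$\epsilon=\frac1{10}\min\{1,\sqrt{K/n_0}\},\qquad\beta_h(V)=2^{-K}\sum_{x\in\{\pm1\}^K}\hat y(V,x)\,x_h.$$
Under $\mathbb P_h$, the expected excess loss over the hypothesis $x\mapsto x_h$ is $\frac\epsilon2(1-\mathbb E_h\beta_h)$. Bessel's inequality gives $\sum_h\beta_h^2\le1$, and hence $\frac1K\sum_h\beta_h\le1/\sqrt K$.

Let $n_h$ count the distinct entries of coordinate $h$ in $V$. Reveal the internal randomness and the labels first, and then the entries in the order they are evaluated. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0^V\,\|\,\mathbb P_h^V)=\mathbb E_0[n_h]\cdot\frac12\ln\frac1{1-\epsilon^2}\le\epsilon^2\,\mathbb E_0[n_h].$$
Since $|\beta_h|\le1$, Pinsker's inequality yields $\mathbb E_h\beta_h\le\mathbb E_0\beta_h+\epsilon\sqrt{2\mathbb E_0[n_h]}$. Using $\sum_hn_h\le n_0$ and $K\ge2$,
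$$\frac1K\sum_h\mathbb E_h\beta_h\le\frac1{\sqrt K}+\epsilon\sqrt{\frac{2n_0}K}\le\frac1{\sqrt2}+\frac{\sqrt2}{10}<0.85.$$
Summing over clients and rounds,
$$\frac1K\sum_h\mathbb E_h\,\mathrm{Reg}_D(\mathcal F_h)\ge\frac3{400}MT_0\min\{1,\sqrt{K/n_0}\}.\tag{19}$$
By averaging, some $h$ and some fixed sequence of examples have expected regret at least the right side of (19).

### G.2 Choosing the window

First take $T_0=T$ and $n_0=T\min\{K,JM\}$. The right side of (19) is then at least
$$\frac{3M}{400\sqrt2}\min\Big\{T,\sqrt{\Big(1+\frac K{JM}\Big)T}\Big\}.$$
Next take $T_0=N$ and $n_0=JN$. The right side of (19) then equals
$$\frac{3M}{400}\min\{N,\sqrt{KN/J}\}.$$
The larger of these two bounds is at least their average. Since $3/(2\sqrt2)>1$, the theorem follows. ∎

## H Proof of Theorem 4

Let $\alpha_i$ be the coefficient function of $f_i$, and put $u_i=D^{-1/2}(\alpha_i(\omega_d))_{d\le D}\in\mathcal W_i$. For fixed $x$, the value $\langle u_i,\phi_i(x)\rangle$ is an average of $D$ independent variables in $[-U_ib_i,U_ib_i]$ with mean $f_i(x)$.

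By Hoeffding's inequality and a union bound, with probability at least $1-2KMTe^{-\Lambda}\ge1-\delta$,
$$\big|\langle u_i,\phi_i(x_t^{(j)})\rangle-f_i(x_t^{(j)})\big|\le U_ib_i\sqrt{2\Lambda/D}\qquad\text{for all }i,j,t.$$
On this event, the total loss of $u_i$ exceeds that of $f_i$ by at most $U_iG_iMT\sqrt{2\Lambda/D}$. Given the features, Assumption 1 holds, so Theorem 2 bounds the regret against every $u_i$ with probability at least $1-\delta$. Adding the two bounds proves the theorem. ∎
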